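\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\ip}[2]{\left\langle #1 , #2 \right\rangle}
\newcommand{\grad}{\nabla}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\lin}{\mathrm{lin}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\textbf{Optimal Gradient Complexity of Simulating Hamiltonian Monte Carlo for Strongly Logconcave Distributions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the cost of one step of ideal \emph{Hamiltonian Monte Carlo} (HMC) for a $\mu$-strongly convex, $L$-smooth potential. Solving the Hamiltonian ODE for time $T$ to relative accuracy $\eps$ has randomized gradient complexity $\widetilde\Theta\big((e^{\lambda T}/\eps)^{2/3}\big)$, where $\lambda=(L-\mu)/\sqrt{8(L+\mu)}$. The blow-up persists on the random inputs that HMC produces. From the minimizer, merely sampling from the law of the next point takes $\exp(\Omega(\sqrt L\,T))$ queries, already in the plane. From a stationary position and velocity, solving the ODE takes $\exp(\widetilde\Omega(\sqrt L\,T))$ queries in dimension six. Hence a single step of length $1/\sqrt\mu$, as used to accelerate ideal HMC, costs $\exp(\widetilde\Omega(\sqrt\kappa))$ queries, where $\kappa=L/\mu$. When each step is charged its worst-case cost, no choice of step-sizes improves on the $O(\kappa)$ bound of Chen and Vempala.
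\end{abstract}

\section{Introduction}

\emph{Hamiltonian Monte Carlo} (HMC) draws samples from a density $\pi_f\propto e^{-f}$ on $\R^d$ by following a particle in the potential $f$. The particle obeys
\begin{equation}\label{eq:ode}
x'(t)=v(t),\qquad v'(t)=-\grad f(x(t)),\qquad (x(0),v(0))=(x_0,v_0),
\end{equation}
and conserves $H(x,v)=f(x)+\frac12\norm v^2$. The \emph{ideal} algorithm repeats the following step.

\bigskip
\noindent\textbf{One step of ideal HMC}

\medskip
Input: the current point $x_0$ and a step-size $T$.
\begin{enumerate}
\item Draw $v_0\sim N(0,I)$.
\item Return the position $x(T)$ given by \eqref{eq:ode}.
\end{enumerate}

Chen and Vempala \cite{CV19} analyze HMC in two stages: they bound the number of ideal steps, and then implement each step with an ODE solver. They take $T$ of order $1/\sqrt L$, and show that the relaxation time is then $\Theta(\kappa)$. The first stage has since been improved by using variable steps as long as $1/\sqrt\mu$. These improvements are measured in total integration time, as if a step cost about $\sqrt L\,T$ gradients. Nothing comparable is known for the second stage, where the error bounds of solvers grow exponentially in $\sqrt L\,T$.

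One could hope that this growth is an artifact of Gr\"onwall's inequality. It is absent for Gaussians. Moreover, $f$ is strongly convex, the initial data are random, and only the distribution of $x(T)$ matters. We show that each of these three features is compatible with exponential, or nearly exponential, cost.

\subsection{Preliminaries}

Let $\F$ be the class of $\mu$-strongly convex functions on $\R^d$ with $L$-Lipschitz gradient, and let $\kappa=L/\mu$. A \emph{query} at $x$ returns $f(x)$ and $\grad f(x)$. Algorithms know $\mu$ and $L$, are adaptive, and are charged only for their worst-case number of queries. Our lower bounds remain valid if a query returns all derivatives of $f$ at $x$.

An input $(x_0,v_0)$ has \emph{size at most $R$} if $H(x_0,v_0)-\min f\le LR^2/2$. Along its trajectory, $\norm v\le\sqrt LR$ and $\norm{\grad f}\le LR$. In stationarity the typical size is of order $\sqrt{d/L}$. We compare distributions using
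\[
\dist(\nu_1,\nu_2)=\inf\ \Exp\min\{1,\sqrt L\norm{X-Y}\},
\]
where the infimum is over couplings of $X\sim\nu_1$ and $Y\sim\nu_2$. This is at most the total variation distance, and at most $\sqrt L$ times the $2$-Wasserstein distance.

Rescaling space and time by the same factor lets us fix the value of $L$. Lower bounds pass to higher dimensions by adding known quadratic coordinates. The letters $c,C$ denote positive constants that may change between lines, and $\asymp$ means equality up to such constants. We fix a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and is supported in $(-1,1)$. The notation of each construction is local to its section.

\subsection{Related work}

Our starting point is the following result.

\begin{thm}[{\cite[Theorems 3 and 4]{CV19}}]\label{thm:CV}
For $f\in\F$ and $T=1/(2\sqrt L)$, ideal HMC has relaxation time $O(\kappa)$. For $T=O(1/\sqrt L)$, some $f\in\F$ gives relaxation time $\Omega(\kappa)$.
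\end{thm}

The implementation in \cite{CV19} uses the deterministic solver of Lee, Song and Vempala \cite{LSV18}. For $\sqrt L\,T\le1/16000$ it reaches error $\delta$ with $\widetilde O(R/\delta)$ gradients. Longer steps accelerate the ideal chain, both for Gaussians \cite{WW23,AGS22} and for general logconcave targets \cite{LW22,MSWW26}.

On a \emph{fixed} time interval, the complexity of Lipschitz ODEs is well understood \cite{K04,HM08}. The randomized error after $n$ queries is of order $n^{-3/2}$. Randomized integrators attain this order for underdamped Langevin dynamics \cite{SL19} and for HMC \cite{BM25}. Closest to this paper is the work of Cao, Lu and Wang \cite{CLW21}, who proved the matching fixed-time, pathwise lower bound for underdamped Langevin dynamics with strongly convex potentials. The power $2/3$ below comes from this line of work, and the use of bumps with random signs goes back to Bakhvalov. What is new here is the dependence on $T$, and the hardness for random inputs and in distribution. Bou-Rabee \cite{B26a} proved non-acceleration for particular splitting schemes, whereas our bounds concern all algorithms.

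Sampling from $\pi_f$ is much easier than the tasks studied here. From a warm start $\widetilde O(\sqrt\kappa\,d^{1/4})$ gradients suffice \cite{CCLZ26}, and for $\kappa=2$ and constant accuracy $d^{o(1)}$ queries suffice \cite{O26}. See \cite{CDLLN23} for lower bounds. Under a Lipschitz Hessian, Metropolis-adjusted HMC with long random steps is also accelerated \cite{B26b}. There is no conflict with our results, since a chain can converge to $\pi_f$ without approximating the steps of ideal HMC.

\subsection{Results}

We first determine the worst-case complexity of \eqref{eq:ode}, including the exact exponential rate. Define
\[
\lambda=\frac{L-\mu}{\sqrt{8(L+\mu)}}.
\]

\begin{thm}\label{thm:ode}
Fix $t_0>0$. There are constants $c,C$, depending only on $t_0$, for which the following holds. Let $\kappa\ge2$, $d\ge4$, $t=\sqrt L\,T\ge t_0$ and $\delta\le cR$, and put $\Lambda=Re^{\lambda T}/\delta$. Consider finding $x(T)$ within distance $\delta$, for every $f\in\F$ and every input of size at most $R$. The randomized query complexity (with success probability $2/3$) and the deterministic query complexity satisfy
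\[
c\,(\Lambda/t)^{2/3}\le Q_{\mathrm{rand}}\le Ct\,\Lambda^{2/3},
\qquad
c\,\Lambda/t\le Q_{\mathrm{det}}\le Ct\,\Lambda .
\]
\end{thm}

Since $t=O(\log\Lambda)$, both pairs of bounds match up to logarithmic factors. In particular, the solver used in \cite{CV19} is optimal among deterministic ones, up to logarithms.

The hard functions for Theorem~\ref{thm:ode} are tailored to one input. In the next theorem the velocity is Gaussian, the starting point is the minimizer as in \cite{CV19}, and only the law of the output matters.

\begin{thm}\label{thm:law}
There are absolute constants $c,C>0$ for which the following holds. Let $\kappa\ge5$, $d\ge2$ and $\sqrt L\,T\ge C$. Suppose that for every $f\in\F$ with minimizer $0$, an algorithm outputs a point whose law is within $c$, in the distance $\dist$, of the law of one step of ideal HMC from $0$. Then it makes at least $e^{c\sqrt L\,T}$ queries.
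\end{thm}

Pathwise hardness also survives after the chain has mixed. Here the function is drawn first, and the input is typical for it.

\begin{thm}\label{thm:stat}
There is an absolute constant $C$ for which the following holds. Let $d\ge6$, $t=\sqrt L\,T\ge C$ and $\kappa\ge\log^Ct$. There is a random smooth $f\in\F$ such that, given $x_0\sim\pi_f$ and an independent $v_0\sim N(0,I)$, any algorithm making at most $\exp(t/\log^Ct)$ queries finds $x(T)$ within distance $t^{-C}/\sqrt L$ with probability at most $1/4$.
\end{thm}

For $T=1/\sqrt\mu$ we have $t=\sqrt\kappa$, and all three lower bounds are $\exp(\widetilde\Omega(\sqrt\kappa))$. We can now remove the restriction on $T$ from the lower bound in Theorem~\ref{thm:CV}, provided that steps are charged for their cost. Let $Q(T)$ be the query complexity of the task in Theorem~\ref{thm:law}.

\begin{cor}\label{cor:steps}
Let $\kappa\ge5$ and $d\ge2$. Let the step-sizes $T_1,\dots,T_N$ be chosen in advance, possibly at random. Suppose that for every $f\in\F$, the resulting $N$-step transition operator at least halves the norm of each mean-zero function in $L_2(\pi_f)$. Then
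\[
\Exp\sum_{k=1}^N\big(1+Q(T_k)\big)=\Omega(\kappa).
\]
\end{cor}

In fixed dimension the step-size of Theorem~\ref{thm:CV} attains this bound. The table compares the costs of one step, with $t=\sqrt L\,T$. Its last two rows are for fixed dimension.

\begin{center}
{\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
\hline
reference & task & step-size & \# gradients\\
\hline
\cite{LSV18,CV19} & solve \eqref{eq:ode} & $t=O(1)$ & $\widetilde O(R/\delta)$\\
\cite{BM25} & solve \eqref{eq:ode} & $t=O(1)$ & $O((R/\delta)^{2/3})$\\
Theorem~\ref{thm:ode} & solve \eqref{eq:ode} & $t=\Omega(1)$ & $\widetilde\Theta((Re^{\lambda T}/\delta)^{2/3})$\\
Theorem~\ref{thm:law} & sample a step from the minimizer & $t\ge C$ & $\exp(\Theta(t))$\\
Theorem~\ref{thm:stat} & solve \eqref{eq:ode} in stationarity & $t\ge C$ & $\exp(\widetilde\Theta(t))$\\
\hline
\end{tabular}}
\end{center}

We do not know whether the logarithms in Theorem~\ref{thm:stat} can be removed, or whether simulation in distribution is hard from a stationary start.

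\section{Convergence rate of the ODE solver}

This section proves the upper bounds in Theorem~\ref{thm:ode}. Here and in Section~\ref{sec:lower}, we take $L=1$ and write
\[
m=\frac{1+\mu}2,\qquad r=\frac{1-\mu}2,\qquad \norm{(x,v)}_*^2=m\norm x^2+\norm v^2 .
\]
Then $\lambda=r/(2\sqrt m)$, which is bounded below because $\kappa\ge2$.

\begin{lemma}[Expansion bound]\label{lem:exp}
Any two solutions $z,\tilde z$ of \eqref{eq:ode} in phase space satisfy
$\frac{\dif}{\dif t}\norm{z-\tilde z}_*^2\le2\lambda\norm{z-\tilde z}_*^2$.
\end{lemma}

\begin{proof}
Write $z-\tilde z=(q,p)$ and $g=\grad f(x)-\grad f(\tilde x)$. The gradient of $f-\frac m2\norm\cdot^2$ is $r$-Lipschitz. Hence the derivative equals
\[
2\ip p{mq-g}\le2r\norm p\norm q\le\frac r{\sqrt m}\big(m\norm q^2+\norm p^2\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:ode}]
We use a randomized integrator of the kind in \cite{SL19,BM25}. In each of $T/h$ steps, draw $\theta$ uniformly from $[0,1]$, query $g=\grad f(x+\theta hv)$, and set
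\[
\Psi_\theta(x,v)=\big(x+hv-(1-\theta)h^2g,\ v-hg\big).
\]
This map differs from the Euler map by a term with Lipschitz constant $O(h^2)$. By Lemma~\ref{lem:exp} it is $e^{\lambda h+Ch^2}$-Lipschitz in $\norm\cdot_*$. Also, $\Psi_\theta-\mathrm{id}$ is $O(h)$-Lipschitz.

Let $z_k$ be the exact state at time $kh$, and let $\rho_k=\Psi_\theta(z_k)-z_{k+1}$. From $z_k=(x,v)$, the exact position after time $s\le h$ is $x+sv+O(h^2R)$. Inserting this in the integral form of \eqref{eq:ode} gives $\norm{\rho_k}\le Ch^2R$ and $\norm{\Exp\rho_k}\le Ch^3R$. The error after $k$ steps is independent of $\rho_k$, so its root mean square $a_k$ in $\norm\cdot_*$ satisfies
\[
a_{k+1}^2\le e^{2\lambda h+Ch^2}a_k^2+Ch^3Ra_k+Ch^4R^2 .
\]
Suppose that $hT=O(1)$, and let $A=\max_ke^{-\lambda kh}a_k$. Since $\sum_khe^{-\lambda kh}=O(1)$, summing gives $A^2\le C(h^2RA+h^3R^2)$. The final root mean square error is therefore at most $Ch^{3/2}Re^{\lambda T}$. Take $h$ to be a small multiple of $\Lambda^{-2/3}$, which ensures $hT=O(1)$, and apply Markov's inequality.

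For a deterministic solver, fix $\theta=1/2$. Then $a_{k+1}\le e^{\lambda h+Ch^2}a_k+Ch^2R$, so the error is at most $ChRe^{\lambda T}$ and $h\asymp1/\Lambda$ suffices.
\end{proof}

\section{Lower bound for ODE solvers}\label{sec:lower}

We now complete the proof of Theorem~\ref{thm:ode}. A rotating anisotropic well is a classical example of instability. We place such a well transversally to a circular orbit, and tune it to give equality in Lemma~\ref{lem:exp}.

Identify $\R^4$ with pairs $(a,b)\in\mathbb C^2$, with the real inner product. Let $\omega=\sqrt{m-\lambda^2}$ and $\gamma(t)=(e^{i\omega t},0)$, and define the symmetric operator
\[
B(t)(a,b)=\big(\omega^2a,\ mb+re^{2i\omega t}\bar b\big).
\]

\begin{lemma}\label{lem:well}
There is an absolute constant $\eps>0$ with the following property. For each $\eta\in(0,\frac12]$ there is a $C^2$ function $f_0$, minimized at $0$, for which $\gamma$ solves \eqref{eq:ode} and
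\[
\norm{\grad^2f_0-mI}\le(1-\eta)r,\qquad
\norm{\grad^2f_0(\gamma(t)+q)-B(t)}\le C(\eta+\norm q^\eps).
\]
\end{lemma}

\begin{proof}
Fix a smooth, compactly supported $p:\mathbb C\to\mathbb C$ with $|p|\le1$ and $p(a)=a^2$ for $|a|=1$. Put $u=(|b|/\eps)^\eps$ and $\zeta=(1-u)_+^3$, and let
\[
f_0=\frac{\omega^2}2|a|^2+\frac m2|b|^2+(1-\eta)\frac r2\,\zeta\,\mathrm{Re}\big(\overline{p(a)}\,b^2\big).
\]
The last term vanishes for $u\ge1$. For $u\le1$ we have $|b|\le\eps u$ and $|b|\norm{\grad\zeta}+|b|^2\norm{\grad^2\zeta}\le C\eps u$. Thus, with $S_a$ denoting the map $b\mapsto p(a)\bar b$,
\[
\grad^2f_0-mI=\mathrm{diag}\big(-\lambda^2I,\ (1-\eta)r\zeta S_a\big)+(1-\eta)\,O(\eps u).
\]
We have $\norm{S_a}\le1$, $1-3u\le\zeta\le1-u$ and $\lambda^2\le r/4$. Both bounds follow for small $\eps$. The last term of $f_0$ has zero gradient on $b=0$, which gives the remaining assertions.
\end{proof}

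\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:ode}]
The input is $(\gamma(0),\gamma'(0))$. It has size $\asymp1$, and other sizes are obtained by replacing $f$ with $s^2f(\cdot/s)$.

First consider the transverse equation $b''=-mb-re^{2i\omega t}\bar b$. The substitution $b=e^{i\omega t}\beta$ gives a real system with constant coefficients and characteristic polynomial $(z^2+\lambda^2)^2+4\omega^2z^2-r^2$. Its roots are $\pm\lambda$ and a nonzero imaginary pair. So there are solutions $b_\pm(t)=e^{(\pm\lambda+i\omega)t}\beta_\pm$ with $|\beta_\pm|=1$, and a complementary plane of bounded solutions.

The pairing $\ip{b'}{b_-}-\ip b{b_-'}$ is conserved. It vanishes on $b_-$ and on the bounded solutions, and hence not on $b_+$. Therefore a unit impulse $e$ at time $s$ displaces $b(T)$ by
\begin{equation}\label{eq:green}
c_*\ip e{b_-(s)}\,b_+(T)+O(1),\qquad |c_*|\asymp1 .
\end{equation}
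The constants are uniform in $\mu\in[0,\frac12]$ by compactness.

Let $\eta=c_1/T$, with $c_1$ small. Let $P=2\pi/\omega$ and $s_j=(j-\frac12)P/n$, and let $e_j$ be the direction of $b_-(s_j)$. For $\sigma\in\{-1,0,1\}^n$, define
\[
f_\sigma(x)=f_0(x)-\frac{c\eta}n\sum_{j=1}^n\sigma_j\,\chi\big(n\norm{x-\gamma(s_j)}\big)\ip b{e_j}.
\]
The bumps have disjoint supports. For small $c$ their Hessians have norm at most $\eta r$, so $f_\sigma\in\F$.

Let $g(t)$ be the force that the bumps exert at $\gamma(t)$. It is $P$-periodic and lies in the $b$-plane. Let $q_\lin$ solve $q''=-B(t)q+g(t)$ from rest. Each passage through bump $j$ gives an impulse of size $\asymp\eta/n^2$ in direction $\sigma_je_j$. If $T$ exceeds a large constant, \eqref{eq:green} provides a unit vector $e$ with
\begin{equation}\label{eq:signs}
\ip e{q_\lin(T)}=\sum_j\sigma_jw_j,\qquad w_j\asymp\eta n^{-2}e^{\lambda T}.
\end{equation}

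For bounded $T\ge t_0$, use instead $f_0=\omega^2\norm x^2/2$ and $B=\omega^2I$. The response to an impulse is then $\sin(\omega(T-s))/\omega$. Keep only the $\Omega(n)$ bumps that are crossed before time $T$ with response of size at least $c$, and take $e_j=\pm1$ to be the sign of the response. Then \eqref{eq:signs} holds for these bumps, and the rest of the proof is the same.

Take independent uniform signs $\sigma_j$, and put $A=\eta n^{-3/2}e^{\lambda T}$. Let $\Phi(t,s)$ be the phase-space propagator of $q''=-B(t)q$, which has norm at most $Ce^{\lambda|t-s|}$. By periodicity, summing over revolutions gives
\[
\norm{q_\lin(t)}\le Ce^{\lambda t}\max_{s\le P}\norm{\int_0^s\Phi(0,s')(0,g(s'))\,\dif s'}.
\]
Up to one term, the integrals are partial sums of independent centered vectors of norm $O(\eta/n^2)$. By Kolmogorov's maximal inequality, with probability at least $0.9$ we have $\norm{q_\lin(t)}\le CAe^{-\lambda(T-t)}$ for all $t\le T$.

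By Lemma~\ref{lem:well}, the true deviation $q=x-\gamma$ solves the same equation with an extra force of norm at most $C(\eta+\norm q^\eps)\norm q$. Let $Z(t)=\max_{s\le t}e^{\lambda(T-s)}\norm{q(s)}$. Variation of constants gives
\[
e^{\lambda(T-t)}\norm{q(t)-q_\lin(t)}\le C\big(\eta T+Z(t)^\eps\big)Z(t).
\]
If $c_1$ and $A$ are small, then by continuity $Z(T)\le CA$ on the event above, and so
\begin{equation}\label{eq:nonlin}
\norm{q(T)-q_\lin(T)}\le C(c_1+A^\eps)A .
\end{equation}

A query reveals at most one sign. Suppose that the algorithm makes fewer queries than half the number of bumps. Given its view, $\Omega(n)$ signs are still independent and uniform. By Erd\H{o}s's form of the Littlewood--Offord lemma \cite{E45}, a randomly signed sum of $k$ weights, each at least $w$, lies in a given interval of length $l$ with probability $O((1+l/w)/\sqrt k)$. So for $n$ large, the sum \eqref{eq:signs} is within $c_2A$ of any guess with probability at most $1/4$, where $c_2>0$ does not depend on $c_1$.

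Choose $n$ so that $A\in[2\delta/c_2,4\delta/c_2]$. If $c_1$ and then $\delta$ are small enough, $n$ is large and \eqref{eq:nonlin} is at most $c_2A/2$. The algorithm then succeeds with probability at most $1/4+0.1$. Finally, $n\asymp(\Lambda/T)^{2/3}$.

For a deterministic algorithm, run it on $f_0$. Set $\sigma_j=1$ for the bumps that it never queries, and $\sigma_j=0$ for the others. It gives the same answer on $f_\sigma$. The bound on $q_\lin$ and \eqref{eq:nonlin} now hold with $A=\eta n^{-1}e^{\lambda T}$, and \eqref{eq:signs} is $\asymp A$. The two endpoints are thus more than $2\delta$ apart for a suitable $n\asymp\Lambda/T$.
\end{proof}

\section{Lower bound for simulation in distribution}

In this section we prove Theorem~\ref{thm:law} and Corollary~\ref{cor:steps}, again with $L=1$. Instability alone is not enough, because the randomness of $v_0$ could mask a small perturbation. We need a potential that cancels this randomness exactly. For $\alpha>\beta>0$ and $x\in\R^2$, let
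\begin{align*}
f_0(x)&=\frac{\alpha^2(\norm x+x_1)^3+\beta^2(\norm x-x_1)^3}{16\norm x}\\
&=\frac{\alpha^2+\beta^2}2\Big(\frac{x_1^2}2+\frac{x_2^2}8\Big)+\frac{\alpha^2-\beta^2}{16}\Big(3\norm xx_1+\frac{x_1^3}{\norm x}\Big).
\end{align*}
The last bracket is homogeneous of degree two and smooth away from $0$, so its gradient is Lipschitz. Fix $\alpha^2$ and $\beta^2$ so close to $0.9$ that $f_0$ is $0.21$-strongly convex and $0.95$-smooth, and $\varrho=\log(\alpha/\beta)<\frac12$.

\begin{lemma}[Refocusing]\label{lem:focus}
For $f=f_0$, every solution of \eqref{eq:ode} with $x(0)=0$ returns to $0$ at time $\tau=\pi/\alpha+\pi/\beta$.
\end{lemma}

The origin thus behaves like a focus of an elliptic billiard. The proof uses the classical separation of variables in parabolic coordinates.

\begin{proof}
Write $x_1+ix_2=\frac12(\xi+i\eta)^2$. Then $2\norm x=\xi^2+\eta^2$, and
\[
H=\frac{\frac12(p_\xi^2+p_\eta^2)+\frac18(\alpha^2\xi^6+\beta^2\eta^6)}{\xi^2+\eta^2}.
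\]
On the level $H=\nu^2/2$, introduce the time $s$ with $\dif t=(\xi^2+\eta^2)\dif s$. In this time the motion is the zero-energy flow of $(\xi^2+\eta^2)(H-\nu^2/2)=h_1+h_2$, where
\[
h_1=\tfrac12p_\xi^2+\tfrac18\alpha^2\xi^6-\tfrac12\nu^2\xi^2,\qquad
h_2=\tfrac12p_\eta^2+\tfrac18\beta^2\eta^6-\tfrac12\nu^2\eta^2 .
\]
Thus $K=h_1=-h_2$ is conserved. Put $\sigma=\nu s$. Let $Y_k=y^2$, where $y(\sigma)$ is the motion with $(\dif y/\dif\sigma)^2=k+y^2-y^6$ that peaks at $\sigma=0$. Rescaling gives
\begin{equation}\label{eq:sep}
\xi^2=\frac{2\nu}\alpha Y_{k_1}(\sigma-\sigma_1),\quad
\eta^2=\frac{2\nu}\beta Y_{k_2}(\sigma-\sigma_2),\quad
k_1=\frac{\alpha K}{\nu^3},\quad k_2=-\frac{\beta K}{\nu^3}.
\end{equation}

For $K=0$ we have $Y_0(\sigma)=\sech2\sigma$, so the curve tends to the origin as $\sigma\to\pm\infty$. Since $\int Y_0=\pi/2$, its duration in the time $t$ is $\pi/\alpha+\pi/\beta$. It leaves the origin with speed $\nu$, at an angle $\varphi$ with $\tan^2(\varphi/2)=(\alpha/\beta)e^{2(\sigma_1-\sigma_2)}$. This accounts for all initial velocities off the $x_1$-axis. The others follow by continuity.
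\end{proof}

We also need the solutions with small $K\ne0$.

\begin{claim}\label{claim:period}
For small $k\ne0$, the function $Y_k$ has period $S(k)=\log(8/|k|)+O(|k|^{1/2})$, and $Y_k(\sigma)=\sech2\sigma+O(|k|^{1/2})$ for $|\sigma|\le S(k)/2$.
\end{claim}

\begin{proof}
Travel times are integrals of $(k+y^2-y^6)^{-1/2}$. The time from the peak to any level $y\ge|k|^{1/4}$ differs from its value at $k=0$ by $O(|k|^{1/2})$. For $y=|k|^{1/4}$ that value is $\frac12\log2-\frac14\log|k|+O(|k|)$. Below this level $Y_k\le|k|^{1/2}$, and the substitution $z^2=y^2-y^6$ has $\dif y=(1+O(z^4))\dif z$. The remaining time to the minimum of $Y_k$ is therefore $\log2-\frac14\log|k|+O(|k|^{1/2})$, for either sign of $k$. Adding and doubling gives $S(k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Multiply $\alpha$ and $\beta$ by a common factor $1+O(1/T)$, so that $T=n\tau$ for an integer $n$. For $f_0$, the step then ends at $0$ with probability one. We hide a thin obstacle that destroys this property.

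As a reference, take the loop in the upper half-plane with $\nu=1$, $K=0$, $\sigma_1=0$ and $\sigma_2=1$. Let $(\xi_*,\eta_*)$ be its position at $\sigma=\frac12$, where $\xi>0$ is decreasing and $\eta>0$ is increasing. Fix a smooth $g$ with $g'(\eta_*)>0$, supported on the values that $\eta$ takes for $|\sigma-\frac12|\le\varrho/2$. For $\xi_0$ in a small fixed interval $I$ around $\xi_*$, define in the upper half-plane
\[
f_{\xi_0}=f_0+\frac{\psi(\xi)g(\eta)}{\xi^2+\eta^2},\qquad
\psi(\xi)=cw^2\chi\Big(\frac{\xi-\xi_0}w\Big),\qquad w^3=e^{-n\varrho-C_0},
\]
and let $f_{\xi_0}=f_0$ elsewhere. Here $C_0$ is a large constant. For small $c$, the function $f_{\xi_0}$ lies in $\F$ and has minimizer $0$.

Let $v_0$ lie in a small fixed neighborhood of the reference velocity, an event of constant probability. The trajectory crosses the obstacle near $(\xi_*,\eta_*)$, during a time $\asymp w$. Its motion is governed by $h_1+h_2+\psi(\xi)g(\eta)$, so
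\[
\frac{\dif h_2}{\dif s}=-\psi(\xi)\,g'(\eta)\,\frac{\dif\eta}{\dif s}.
\]
The last two factors are $\asymp1$ during the crossing. Afterwards the trajectory therefore follows \eqref{eq:sep} with $K\asymp w^3$, and with $\nu$ and $\sigma_2-\sigma_1$ close to $1$, for as long as it avoids the obstacle.

Number the peaks of $\xi^2$ and $\eta^2$ by $j=0,1,\dots$. They occur at $\sigma_1+jS(k_1)$ and $\sigma_2+jS(k_2)$. By Claim~\ref{claim:period}, $S(k_2)-S(k_1)=\varrho+O(K^{1/2})$. As $K$ is exponentially small in $n$, the errors from the claim add up to $o(1)$ over $n$ periods. So the $j$th peak of $\eta^2$ follows the $j$th peak of $\xi^2$ by $\sigma_2-\sigma_1+j\varrho+o(1)$, and precedes the next peak of $\xi^2$ by
\[
G_j=\log(1/K)-j\varrho+O(1)=C_0+(n-j)\varrho+O(1).
\]
The $O(1)$ terms do not depend on $C_0$.

The obstacle can be met only at times that are about $\frac12$ from a peak of $\xi^2$, and at most about $\frac12+\varrho/2$ from a peak of $\eta^2$. For large $C_0$, the two separations just computed exclude any second encounter up to the $n$th peak of $\xi^2$.

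Each peak of $\xi^2$ contributes $\pi/\alpha$ to the time $t$, and each peak of $\eta^2$ contributes $\pi/\beta$. Hence, up to errors $O(e^{-2G_{n-1}})+o(1)$, peak $n-1$ of $\eta^2$ occurs at $t=T-\pi/(2\beta)$, and peak $n$ of $\xi^2$ occurs at $t=T+\pi/(2\alpha)$. The time $T$ lies between them. These peaks are only $G_{n-1}=C_0+O(1)$ apart, so \eqref{eq:sep} gives $\norm{x(T)}\ge c$.

Let $F(x)=\min\{1,\norm x\}$. We have shown that $\Exp F(x(T))$ is $0$ for $f_0$, and is at least a constant $3c_3$ for every $f_{\xi_0}$. Suppose that an algorithm with $Q$ queries is accurate to $c_3$ in $\dist$. Then the means of $F$ at its output on $f_0$ and on $f_{\xi_0}$ differ by at least $c_3$. On the other hand, for $\xi_0$ uniform in $I$, its run on $f_0$ queries the obstacle with probability $O(Qw)$, and otherwise the two runs agree. Hence $Q\ge c/w=e^{\Omega(T)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:steps}]
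As in \cite{CV19}, test on a coordinate function of a Gaussian target with variance $1/\mu$. It is an eigenfunction with eigenvalue $\Exp\prod_k\cos(\sqrt\mu\,T_k)\ge1-\frac\mu2\Exp\sum_kT_k^2$. Thus $\Exp\sum_kT_k^2\ge1/\mu$. By Theorem~\ref{thm:law}, $1+Q(T)\ge cLT^2$ for every $T$.
\end{proof}

\section{Lower bound in stationarity}

It remains to prove Theorem~\ref{thm:stat}, for which most trajectories must be unstable. We start from a convex version of the Fermi--Ulam model \cite{LL92}, where instability can be checked for a polylogarithmic time. A polynomially small random potential then prevents successive expansions from cancelling. Blumenthal, Xue and Young \cite{BXY17} used small noise for this purpose in the standard map. Our dynamics is deterministic, so we add four coordinates that keep carrying the particle to unvisited parts of the potential.

We take $L=3$ and $T$ large, and write $x=(a,b,y)\in\R\times\R\times\R^4$. With a large constant $C_1$, set
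\[
N=\lceil\log^2T\rceil,\quad\eps=N^{-4},\quad D=\eps^{-3},\quad\mu_0=D^{-C_1},\quad\tau=C_1ND,\quad\ell=T^{-2},\quad w=e^{-T/\tau}.
\]
Let $U$ be smooth, with $U=0$ on $(-\infty,0]$, $0\le U''\le1$, and $U''=1$ on $[c_0,\infty)$ for a small constant $c_0$. Define
\[
f_0=U(a-D+\eps b)+U(-a-D+\eps b)+\frac{b^2}8+\frac{y_1^2+y_2^2}2+y_3^2+y_4^2 .
\]
In the $(a,b)$-plane this is a long channel, closed by two slightly tilted soft walls.

Let $p$ range over $\ell^2\mathbb Z^6\cap[-T,T]^6$, and put $\chi_p(x)=\chi(\norm{x-p}/\ell)$. The hard function is $f=f_0+\mu_0a^2+W+V$, where
\[
W=T^{-50}\sum_p\chi_p(x)\,P_p\Big(\frac{x-p}\ell\Big),\qquad
V=w^4\sum_p\theta_p\,\chi_p(x)\,\chi\Big(\frac{y_1-\xi_p}w\Big).
\]
All the random variables here are independent:
\begin{itemize}
\item $P_p$ is a polynomial of degree at most $4$, with coefficients uniform in $[-1,1]$;
\item $\theta_p$ is uniform in $[0,1]$;
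\item $\xi_p$ is uniform within distance $\ell^2$ of the $y_1$-coordinate of $p$.
\end{itemize}
The function $W+V$ and its first three derivatives are bounded by $T^{-10}$. So $\mu_0I\preceq\grad^2f\preceq3I$, and $\grad^3f$ is bounded by a constant. Also, $\pi_f$ is within $o(1)$ in total variation of the target for $W=V=0$. At a cost of $o(1)$ in probability, we draw the input from the latter law, independently of $W$ and $V$.

Without $W+V$, the pairs $(y_1,y_2)$ and $(y_3,y_4)$ move on ellipses with frequencies $1$ and $\sqrt2$. Let $\mathcal E$ be the event that the input has energy at most $C$, both ellipses have minor axis at least $c$, and $|y_1'(0)|\ge c$. For suitable constants, $\Pr(\mathcal E)\ge0.99$. On $\mathcal E$, for all values of the random coefficients and all $s,t\in[0,T]$,
\[
c\le\norm{v(t)}\le C,\qquad\norm{\grad f(x(t))}\le C,\qquad
\norm{y(t)-y(s)}\ge c\min\{|t-s|,1/T\}-T^{-8}.
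\]
The last bound uses $|\sqrt2k-k'|\ge c/k$ for integers $k\ge1$ and $k'$.

Let $p(s)$ be a lattice point nearest to $x(s)+2\ell v(s)/\norm{v(s)}$, and let $s^+=s+4\ell/\norm{v(s)}$. The trajectory is within $4\ell$ of $x(s)$ only at times $s+O(\ell)$, and over such times it is straight up to $O(\ell^2)$. Therefore
\begin{equation}\label{eq:once}
\text{on $\mathcal E$, the trajectory meets the support of $\chi_{p(s)}$ only during $(s,s^+)$.}
\end{equation}

Let $M(t,s)$ be the Jacobian of the flow from time $s$ to time $t$. It preserves the vector field $X=(v,-\grad f)$ and the functional $\dif H$. Hence it induces a map $\bar M(t,s)$ on the quotients $\ker\dif H/\R X$, which we equip with the quotient norm. Both maps are symplectic, so both have norm at least $1$. Call the multiples of $t_1=T/\lceil T\rceil$ \emph{grid times}.

We track the sensitivity to the single parameter $\theta=\theta_{p(0)}$. Let $u=(q,q')$ be the derivative of $(x,v)$ with respect to $\theta$, and let $\Gamma(t)$ be the distance from $u(t)$ to $\R X$. On $\mathcal E$ the energy does not depend on $\theta$. So by \eqref{eq:once}, $u(t)=M(t,t_1)u(t_1)\in\ker\dif H$ for $t\ge t_1$.

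The proofs of the next two claims are deferred to Sections~\ref{sec:local} and~\ref{sec:cancel}.

\begin{claim}[Local expansion]\label{claim:local}
Fix $W$ and $V$, and start from $\pi_f\otimes N(0,I)$. With probability at least $0.95$, there are times $0\le s<t\le\tau$ with $\norm{M(t,s)}\ge2^N/T$.
\end{claim}

\begin{claim}[No cancellation]\label{claim:cancel}
Given $\mathcal E$, with probability $1-o(1)$ we have $\norm{q(T)}\ge T^{-C}\Gamma(T)$, and
\[
\Gamma(t)\ge T^{-C}\norm{\bar M(t,s)}\,\Gamma(s)\qquad\text{for all grid times }t_1\le s<t\le T .
\]
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
We work on $\mathcal E$ and on the event of Claim~\ref{claim:cancel}.

\emph{The initial sensitivity.} The trajectory crosses the support of $\partial_\theta f$ once. This takes time $\asymp w$, and happens where $\chi_{p(0)}=1$. There $\partial_\theta f$ is a function $\psi(y_1)\ge0$ of height $w^4$, and $q''=-\grad^2f\,q-\grad\psi$. Integration by parts shows that the $y_1$-component of $q'$ is $-\psi/y_1'+O(w^5)$. On exit, the $y_1$-component of $q$ has size $\asymp w^5$, its other components are $O(w^7)$, and $q'=O(w^5)$. Since $\norm{(y_3',y_4')}\ge c$, this vector makes an angle at least $c$ with $\R X$. Hence
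\[
\Gamma(t_1)\asymp\norm{u(t_1)}\asymp w^5 .
\]

\emph{Growth.} The Jacobian over one grid step is bounded, and is block triangular with diagonal blocks $1,\bar M,1$. Multiplying out, for grid times $s\le t$ we get $\norm{M(t,s)}\le CT^2\max\norm{\bar M(t',s')}$, the maximum being over grid times $s\le s'\le t'\le t$. Combine this with Claim~\ref{claim:cancel} and $\norm{\bar M}\ge1$. For all real $t_1\le s\le t\le T$, we obtain
\begin{equation}\label{eq:distortion}
1\le\norm{M(t,s)}\le T^C\,\Gamma(t)/\Gamma(s).
\end{equation}
In particular, $\norm{u(t)}\le T^C\Gamma(t)$.

Divide $[t_1,T]$ into $\Omega(T/\tau)$ intervals of length at least $\tau$. By stationarity and Markov's inequality, with probability at least $0.9-o(1)$ the event of Claim~\ref{claim:local} occurs in at least half of them. Call the outcome \emph{good} if this holds too. By \eqref{eq:distortion}, $\Gamma$ gains a factor of at least $2^NT^{-C}$ over each such interval, and at least $T^{-C}$ over each of the others. So for good outcomes,
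\[
\Gamma(T)\ge cw^5e^{\Omega(NT/\tau)}\ge1 .
\]

\emph{Finite changes of $\theta$.} Starting from a good outcome, replace $\theta$ by $\theta+h\in[0,1]$, and let $\Delta(t)$ be the change of the state. Since $\grad\partial_\theta f=O(w^3)$ and $\grad^2\partial_\theta f=O(w^2)$, we have $\Delta(t_1)=hu(t_1)+O(h^2w^5)$. After time $t_1$, both trajectories solve the same equation, by \eqref{eq:once}. Variation of constants and \eqref{eq:distortion} give
\[
\norm{\Delta(t)-hu(t)}\le T^C\Gamma(t)\Big(h^2+\int_{t_1}^t\frac{\norm{\Delta(s)}^2}{\Gamma(s)}\,\dif s\Big).
\]
As long as $\norm{\Delta-hu}\le|h|\Gamma$, the right side is at most $T^Ch^2\Gamma(T)\Gamma(t)$. Let $\rho=T^{-C_2}/\Gamma(T)$ with $C_2$ large. For $|h|\le\rho$, continuity shows that this estimate persists up to time $T$. Using $\norm{q(T)}\ge T^{-C}\Gamma(T)$, we find a constant $C_3$ such that
\begin{equation}\label{eq:spread}
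\norm{x_{\theta+h}(T)-x_\theta(T)}\ge T^{-C_3}|h|/\rho\qquad\text{for }|h|\le\rho .
\end{equation}

\emph{The algorithm.} Suppose that it makes at most $w^{-1/2}$ queries, and let $Y$ be its output when $V$ is removed from the oracle. Each query of that run lies in the support of $V$ with probability at most $T^Cw$. So with probability $1-o(1)$ the real output is also $Y$.

The point $Y$ does not depend on $\theta$. Fix all the other randomness, and let $S$ be the set of good $\theta$ with $\norm{x_\theta(T)-Y}\le T^{-C_3-1}$. For each $\theta\in S$, inequality \eqref{eq:spread} shows that $S$ fills at most a fraction $2/T$ of $(\theta-\rho,\theta+\rho)\subseteq[-1,2]$. Any compact subset of $S$ is covered by finitely many of these intervals, with no point covered more than twice. Thus $S$ has measure at most $12/T$.

The success probability is at most $0.01+0.1+o(1)<1/4$. Since $\tau$ and $1/\mu_0$ are polylogarithmic in $T$, the theorem follows.
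\end{proof}

\subsection{Proof of Claim~\ref{claim:local}}\label{sec:local}

\begin{proof}
Let $e=\frac12b'^2+\frac18b^2$, $\nu=|a'|$, $E=e+\nu^2/2$ and $\zeta=(y,y')$. With probability at least $0.96$, at time $0$ we have $|a|<D-1$, the energy is at most $C$, and $e,\nu\in[c,C]$. We work in a slightly larger compact range of $e$ and $\nu$. Choose $c_0$ so small that, for $\eps=0$ and speeds in this range, a collision with a wall lasts less than $2\pi$. This is possible because the duration tends to $\pi$ as $c_0\to0$.

Write $b=\sqrt{8e}\cos\varphi$, where $\varphi'=\frac12$ away from the walls. On the section $a=0$, let $\vartheta$ be the value that $\varphi$ would have at the middle of the next collision under $f_0$ with $\eps=0$. We use $(\vartheta,e,E,\zeta)$ as coordinates for each direction of crossing, and mark values at the next crossing by a subscript $+$.

First consider $f_0$. The passage from $|a|=D-1$ to the wall and back is smooth in $\eps$ and in the data, and does not depend on $D$. During it, $e'=-\eps b'U'$. For $\eps=0$, the force $U'$ is an even function of the time $t$ measured from the middle of the collision. Hence $E_+=E$ and
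\[
e_+=e+\eps g\sin\vartheta+O(\eps^2),\qquad
\vartheta_+=\vartheta+\frac D{\sqrt{2(E-e_+)}}+O(1),
\]
where $g=\sqrt{2e}\int U'\cos(t/2)\,\dif t\asymp1$ is a smooth function of $(e,E)$. The remainders obey the stated bounds together with their first derivatives. The variable $\zeta$ undergoes harmonic motion for the time $D/\nu+D/\nu_++O(1)$.

Over one return, which takes time $O(D)$, the linearized flow of $f_0$ is bounded by a fixed power of $D$. In the accessible region, $f-f_0$ has first and second derivatives $O(\mu_0D)$. By variation of constants, for large $C_1$ the return map of $f$ is within $\eps^2$ of that of $f_0$ in $C^1$.

Suppose that $|\cos\vartheta|\ge\sqrt\eps$, and take a tangent vector in the cone
\[
|\delta e|+|\delta E|+D^{-1}\norm{\delta\zeta}\le\eps^2|\delta\vartheta| .
\]
The formulas above give $|\delta e_+-\delta E|\ge c\eps^{3/2}|\delta\vartheta|$. As $D=\eps^{-3}$, it follows that
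\[
|\delta\vartheta_+|\ge c\eps^{-3/2}|\delta\vartheta|,\qquad
|\delta e_+|+|\delta E_+|+D^{-1}\norm{\delta\zeta_+}\le C\eps|\delta\vartheta| .
\]
So the cone is preserved, and $|\delta\vartheta|$ at least doubles.

During $O(N)$ returns, $e$ and $\nu$ change by $O(N\eps)=o(1)$. They therefore stay in range, and for large $C_1$ at least $N$ returns are completed by time $\tau$. The stationary flux through the section is at most $CD^{-1}e^{-H}\dif\vartheta\,\dif e\,\dif E\,\dif\zeta$. So the expected number of crossings in $[0,\tau]$ with $|\cos\vartheta|<\sqrt\eps$ is $O(N\sqrt\eps)=o(1)$.

If there is no such crossing, the derivative of the $N$-fold return map has norm at least $2^N$. This derivative is a Jacobian $M(t,s)$ followed by a bounded projection along $X$. The change of coordinates costs only a power of $D$, which proves the claim.
\end{proof}

\subsection{Proof of Claim~\ref{claim:cancel}}\label{sec:cancel}

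We show that one random bump randomizes the tangent vector even after conditioning on the state in which the particle leaves it. The controllability behind this is of the kind used in Franks' lemma for potentials \cite{RR12}. We prove the quantitative version that we need.

\begin{proof}
Fix an input in $\mathcal E$ and grid times $t_1\le s<t\le T$. Let $B$ be a linear map on $\ker\dif H/\R X$ that is determined by the state at time $t$. We show that, with probability $1-O(T^{-4})$,
\begin{equation}\label{eq:anti}
\norm{Bu(t)}\ge T^{-C}\norm{B\bar M(t,s)}\,\Gamma(s).
\end{equation}
Taking $B$ to be the identity, and a union bound over $s$ and $t$, gives the second assertion. For the first, take $(s,t)=(T-t_1,T)$ and let $Bu$ be the component of $q$ orthogonal to $v$. This map has norm $1$, and one grid step changes norms by a bounded factor.

Condition on $p(s)=p$, and on all random variables other than $P=P_p$. By \eqref{eq:once}, the event $p(s)=p$, the state at time $s$ and the vector $u(s)$ do not depend on $P$. So $P$ is still uniform. Again by \eqref{eq:once}, the map $B\bar M(t,s^+)$ depends on $P$ only through the state at time $s^+$.

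Center space at $p$, and measure length in units of $\ell$ and velocity in units of $\norm{v(s)}$. Use coordinates $(\sigma,z)\in\R\times\R^5$, with the $\sigma$-axis along $v(s)$. The potential becomes $\gamma\psi$ plus a function whose first three derivatives are $O(\ell)$. Here $\gamma\asymp T^{-50}$ and $\psi=\chi(\norm\cdot)P$. Up to errors $O(\ell)$, the particle moves at unit speed from $(-2,0)$ to $(2,0)$.

The energy is fixed, so the state at time $s^+$ is described by its position and its transverse velocity. Call this vector $Z\in\R^{11}$. A class in $\ker\dif H/\R X$ has a unique representative with no $\sigma$-component of position, and is described by the transverse position and velocity of that representative. The norm of these ten coordinates agrees with the original quotient norm up to factors $O(1/\ell)$. Scale $u$ so that its coordinates have norm $1$ at time $s$, and call them $J\in\R^{10}$ at time $s^+$.

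By the variational equations, the derivative of $P\mapsto(Z,J)$ is $-\gamma(\mathcal L+O(\ell))$ uniformly in $P$, where $\mathcal L$ is computed along the straight line:
\[
\mathcal LP=\int_{-2}^2\left(\psi,\ \binom{2-\sigma}1\otimes\grad_z\psi,\ \binom{2-\sigma}1\otimes\grad_z^2\psi\;q_0(\sigma)\right)\Bigg|_{z=0}\dif\sigma .
\]
Here $q_0$ is the nonzero affine function, with values in $\R^5$, that gives the transverse position of the tangent vector under free motion.

The map $\mathcal L$ is onto. Indeed, a functional on the second or third block corresponds to an affine function $k(\sigma)$ with values in $\R^5$. The polynomial $P=\ip z{k(\sigma)}\ip z{q_0(\sigma)}$ has degree at most $4$ and gives zero in the first two blocks. In the third block its pairing with $k$ is
\[
\int\chi(\sigma)\big(\norm k^2\norm{q_0}^2+\ip k{q_0}^2\big)\,\dif\sigma,
\]
which is positive unless $k=0$. Next, $P=\ip z{k(\sigma)}$ gives zero in the first block, and pairing $\int\chi\norm k^2$ in the second. Finally, $P=1$ is nonzero in the first block. By compactness over $q_0$ and the direction of $v(s)$, the $21$ singular values of $\mathcal L$ are bounded below.

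On each slice of the coefficient cube parallel to $(\ker\mathcal L)^\perp$, the map $P\mapsto(Z,J)$ is therefore injective, with Jacobian at least $(c\gamma)^{21}$. So $(Z,J)$ has density at most $C\gamma^{-21}$, and it is supported in a ball of radius $C\gamma$.

For each value of $Z$, let $n(Z)$ be a top right singular vector of $B\bar M(t,s^+)$ in the coordinates $J$. No continuity in $Z$ is needed. By Fubini's theorem,
\[
\Pr\big(|\ip{n(Z)}J|\le\gamma T^{-4}\big)\le CT^{-4}.
\]
Outside this event, the image of $J$ has norm at least $\gamma T^{-4}$ times the norm of the map. Undoing the scalings, and using that $\bar M(s^+,s)$ is bounded, gives \eqref{eq:anti}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AGS22} S. Apers, S. Gribling and D. Szil\'agyi. Hamiltonian Monte Carlo for efficient Gaussian sampling: long and random steps. arXiv:2209.12771, 2022.
\bibitem{BXY17} A. Blumenthal, J. Xue and L.-S. Young. Lyapunov exponents for random perturbations of some area-preserving maps including the standard map. \emph{Ann. of Math.} 185, 2017.
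\bibitem{B26a} N. Bou-Rabee. Provable non-acceleration of standard Strang splittings of kinetic Langevin dynamics. arXiv:2608.25279, 2026.
\bibitem{B26b} N. Bou-Rabee. Breaking resonance: square-root acceleration for Metropolis-adjusted randomized Hamiltonian Monte Carlo. arXiv:2611.32322, 2026.
\bibitem{BM25} N. Bou-Rabee and M. Marsden. Unadjusted Hamiltonian MCMC with stratified Monte Carlo time integration. \emph{Ann. Appl. Probab.} 35, 2025.
\bibitem{CLW21} Y. Cao, J. Lu and L. Wang. Complexity of randomized algorithms for underdamped Langevin dynamics. \emph{Commun. Math. Sci.} 19, 2021.
\bibitem{CCLZ26} F. Chen, S. Chewi, J. Lu and M. S. Zhang. Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905, 2026.
\bibitem{CV19} Z. Chen and S. S. Vempala. Optimal convergence rate of Hamiltonian Monte Carlo for strongly logconcave distributions. arXiv:1905.02313, 2019.
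\bibitem{CDLLN23} S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.
\bibitem{E45} P. Erd\H{o}s. On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.} 51, 1945.
\bibitem{HM08} S. Heinrich and B. Milla. The randomized complexity of initial value problems. \emph{J. Complexity} 24, 2008.
\bibitem{K04} B. Kacewicz. Randomized and quantum algorithms yield a speed-up for initial-value problems. \emph{J. Complexity} 20, 2004.
\bibitem{LSV18} Y. T. Lee, Z. Song and S. S. Vempala. Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities. arXiv:1812.06243, 2018.
\bibitem{LL92} A. J. Lichtenberg and M. A. Lieberman. \emph{Regular and Chaotic Dynamics}. Springer, 1992.
\bibitem{LW22} J. Lu and L. Wang. On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. \emph{Ann. Appl. Probab.} 32, 2022.
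\bibitem{MSWW26} S. Mitra, V. Srinivasan, X. Wang and A. Wibisono. Accelerated mixing time of randomized Hamiltonian Monte Carlo. arXiv:2607.12902, 2026.
\bibitem{O26} OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
\bibitem{RR12} L. Rifford and R. O. Ruggiero. Generic properties of closed orbits of Hamiltonian flows from Ma\~n\'e's viewpoint. \emph{Int. Math. Res. Not.}, 2012.
\bibitem{SL19} R. Shen and Y. T. Lee. The randomized midpoint method for log-concave sampling. \emph{NeurIPS}, 2019.
\bibitem{WW23} J.-K. Wang and A. Wibisono. Accelerating Hamiltonian Monte Carlo via Chebyshev integration time. \emph{ICLR}, 2023.
\end{thebibliography}

\end{document}
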